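# ASKING TOO MUCH OF SIMPLE THEORIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how well an agent forecasts when she adopts the shortest program that matches noisy data more often than the truth does. Suppose the truth is right with probability $1-\varepsilon$, the agent demands a success rate $\gamma\in(1-\varepsilon,1)$, and programs may consult the date and exogenous variables but not past outcomes. At most dates $n$, her accuracy over the next $m$ periods is then close to the solution $\pi$ of

$$\left(\gamma-\tfrac12\right)\left(\pi-\tfrac12\right)=\left(\tfrac12-\varepsilon\right)^2,$$

in every universal language, provided $1\ll m\ll\sqrt n$. This holds even though programs are free to change their behavior at any date. The horizon $\sqrt n$ is sharp. Beyond it, or if $\gamma=1$, or if programs can read past outcomes, a suitable universal language dictates her forecasts.

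## 1 Introduction

People often expect more of a theory than the world allows. Someone who underestimates the role of chance will reject the correct explanation as too inaccurate. She will then work through an endless series of replacements, each the simplest that meets her standard at the time.

What do these replacements predict? Does the answer depend on the language in which she measures simplicity?

Gilboa and Samuelson [2, Section 4.2] introduce such an agent (see also [3]). They observe that it is unclear how her predictions relate to the truth. They obtain a payoff of $1/2$ by assuming that her simplest acceptable theories always disagree about the next outcome, and that she chooses evenly between the two predictions. We drop this assumption and let simplicity be program length.

### 1.1 Overfitting and Language

**Example 1:** Whether a ferry sails is governed by a timetable that is right 80 percent of the time. Dana will not trust any rule that scores below 95 percent on her records. Each day she finds the shortest program that computes sailings from the date and meets this standard, and she uses it to plan the coming months.

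We show that once her records are long, her program contradicts the timetable on about one future day in six. She is therefore right about 70 percent of the time, whichever universal language she uses. ■

**Example 2:** Greg has the same standard, but speaks a language inspired by Goodman's "grue" [4]. It makes it especially easy to say "follow this rule until date $s$, and contradict the timetable thereafter." No observation made before $s$ counts against such a program. Why does Greg not keep selecting programs that are about to turn against him? ■

The usual answer is that two universal languages assign lengths that differ by at most a constant [2, Section 5.4]. This is not enough here. The agent never settles on a theory, and her choice is decided by a few bits at most dates. Indeed, if Greg demanded a perfect fit, his language could ruin him. What protects him is his five percent tolerance. An approximate fit does not contain enough information to identify the date at which it will be selected.

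The closest earlier result is due to Manoj and Srebro [10]. When instances are sampled independently and labels carry independent noise, they show that the shortest program with a perfect fit has limiting error $2\varepsilon(1-\varepsilon)$. This is the value our formula takes at $\gamma=1$. Zhu and Srebro [16] find the worst case, over priors and distributions, for penalized fits. In both papers, independent sampling makes a program's future resemble its past. There is no such link when the input is the date. For sequences, the related results we know are negative. Hutter [5] shows that prediction by the shortest program can fail in random environments, and Li, Mao, Teng and Yang [9] show that too weak a complexity penalty permits infinite cumulative error.

Our tools come from rate-distortion theory (Shannon [11]). That theory describes how an efficient approximation behaves *within* the sample (Donoho [1], Weissman and Ordentlich [14]), and the "one day in six" is its optimal reproduction distribution. The random coding and change of measure used below are standard in the study of such approximations (Zhang, Yang and Wei [15], Kontoyiannis [7], Tan [12]). Our contribution is to show that the within-sample behavior must continue past the end of the sample, and to determine for how long.

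### 1.2 Results

Section 3 considers theories that ignore past outcomes, with $1-\varepsilon<\gamma<1$. In every universal language, the selected theory forecasts much as would the truth corrupted by fresh independent noise. This gives the payoff $\pi$ for horizons that are large but small relative to $\sqrt n$. It also gives the ordinary period-by-period payoff of an agent who seldom reconsiders her theory.

Section 4 shows that the result fails at horizons of order $\sqrt n$, for theories that read past outcomes, and at $\gamma=1$. In each case a universal language can bring the payoff arbitrarily close to either $\varepsilon$ or $1-\varepsilon$. Section 5 describes a case that we leave open.

### 1.3 Implications

An excessive standard has a definite price. Measured from one half, the accuracy of the truth is the geometric mean of the accuracy demanded and the accuracy obtained.

Tolerance and stability, which Gilboa and Samuelson use to secure convergence to the truth, thus have a second role. Even when there is too little of either for the agent to converge, they make her payoff insensitive to her language.

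## 2 The Model

### 2.1 The Environment

We use the model with uniform errors of [2, Section 4.1], writing outcomes as $\pm1$.

**Observations.** In period $n\ge0$ the agent sees a vector $x_n$ of binary variables and then an outcome $y_n\in\{-1,1\}$. The sequence $(x_n)$ is fixed and arbitrary. The history $h_n$ lists $x_0,\dots,x_n$ and $y_0,\dots,y_{n-1}$, and $H$ is the set of histories.

**Theories.** We identify a theory with the outcomes it considers more likely. A theory is thus a total computable function $t:H\to\{-1,1\}$. Let $T^*$ be the set of all theories. Let $T^0$ be the set of *exogenous* theories, whose predictions do not depend on past outcomes. The agent's set $T$ is one of these two.

**Fate.** Fate chooses $d\in T$, and $y_n=d(h_n)u_n$. The signs $u_n$ are independent and equal $-1$ with probability $\varepsilon\in(0,1/2)$. We write $\mu$ for their law, and $u_{<n}$ for $(u_0,\dots,u_{n-1})$.

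### 2.2 Choosing Theories

**Languages.** A language is a partial computable function $U$ from $\{1,2,\dots\}\times H$ to $\{-1,1\}$. Its $i$th program is $U_i=U(i,\cdot)$. Let

$$\kappa_U(t)=\min\{i:U_i=t\},$$

so that $\log_2\kappa_U(t)$ is, within one bit, the length of the shortest program for $t$. The language is *universal* if, for every language $V$, there is a constant $A$ with $\kappa_U\le A\kappa_V$. Such languages exist by the usual invariance argument (Kolmogorov [6]). Each induces a simplicity order in the sense of [2].

**The Agent.** A theory *fits* at date $n$ if it was correct in at least $\gamma n$ of the periods $0,\dots,n-1$. The agent selects the fitting theory $t_n\in T$ with the least $\kappa_U$. This is the relation $\succsim^{LS,\gamma}$ of [2]. We take $\varepsilon$ and $\gamma$ to be rational, with $\gamma>1-\varepsilon$, and set

$$a=1-2\varepsilon,\qquad b=2\gamma-1,\qquad 0<a<b\le1 .$$

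**Payoffs.** Let $e_{n,j}=t_n(h_{n+j})\,d(h_{n+j})$ record whether $t_n$ agrees with the truth $j$ periods after its selection. The payoff over horizon $m$ is the average probability of a correct prediction,

$$p_{n,m}=\frac1m\sum_{j=0}^{m-1}\frac{1+a\,e_{n,j}}2 .$$

The *frequency* of a sequence of events is

$$\operatorname{fr}(E_n)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mu(E_n).$$

Unlike [2], we thus take expectations before passing to the long run.

## 3 The Price of Overfitting

### 3.1 A Law for All Languages

Let $\nu$ be the law of independent signs with mean $a/b$. Each sign equals $-1$ with probability

$$q=\frac{\gamma-(1-\varepsilon)}{2\gamma-1}.$$

Departing from the truth at rate $q$ yields the payoff

$$\pi=\frac12+\frac{a^2}{2b}.$$

**Proposition 1** *Let $\gamma<1$, let $d\in T=T^0$, and let $U$ be any universal language.*

*[1.1] For every $\delta>0$ there is a $K$ such that, for every $m$ and every $F\subset\{-1,1\}^m$,*

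$$\operatorname{fr}\big((e_{n,0},\dots,e_{n,m-1})\in F\big)\le\delta+K\nu(F).$$

*[1.2] For every $\eta>0$ there are $m_0$ and $\beta>0$ such that*

$$\operatorname{fr}\big(|p_{n,m}-\pi|>\eta\ \text{ for some } m \text{ with } m_0\le m\le\beta\sqrt n\big)\le\eta .$$

The constant $K$ does not depend on $m$ or $F$. Hence any pattern of departures from the truth that is sufficiently unlikely under independent noise is also rare in the agent's forecasts.

Now consider an *inertial* agent. She selects a theory in period 0, reconsiders in each later period independently with probability $r$, and otherwise keeps her current theory. Let $P_N(r)$ be her expected share of correct predictions in the first $N$ periods.

**Corollary 1** *Under the conditions of Proposition 1:*

*(i) if $m_n\to\infty$ and $m_n/\sqrt n\to0$, then $\frac1N\sum_{n<N}\mathbb E|p_{n,m_n}-\pi|\to0$;*

*(ii) $\lim_{r\to0}\limsup_{N\to\infty}|P_N(r)-\pi|=0$.*

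### 3.2 Why the Language Drops Out

It helps to know how complex the selected theory is. Using natural logarithms, let $\operatorname{ent}(p)=-p\log p-(1-p)\log(1-p)$, and define

$$J_n=-\log\mu(u_{<n})-n\operatorname{ent}(\gamma),\qquad W_n=\sqrt n\,e^{J_n}.$$

The process $J_n$ is a random walk with drift $R=\operatorname{ent}(\varepsilon)-\operatorname{ent}(\gamma)>0$.

**Proposition 2** *Let $\gamma<1$, let $T$ be $T^0$ or $T^*$, let $d\in T$, and let $U$ be universal. For every $\delta>0$ there is an $A$ such that*

$$\operatorname{fr}\big(\kappa_U(t_n)\notin[W_n/A,\ AW_n]\big)\le\delta .$$

Access to past outcomes therefore saves only a bounded number of bits. That it does not change the rate $R$ was shown by Weissman and Merhav [13].

The intuition for Proposition 1 is as follows. Program number $i$ is selected, if at all, when $W_n$ is near $i$. An exogenous program fits many data sets, and across these the date at which $W_n$ reaches $i$ varies by order $\sqrt n$. To be useful at a given date, the program must have departed from the truth at rate $q$ in the recent past. A program that does so during only part of its window of $\sqrt n$ dates wastes the rest. A universal language is within a constant factor of the most efficient one, so programs that waste nearly all of their window account for few of its selections.

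## 4 When Language Matters

**Proposition 3** *Fix $\delta>0$, a truth $d\in T$ and any theory $f\in T$. In each of the following cases there is a universal language for which the stated property fails with frequency at most $\delta$.*

*[3.1] If $\gamma<1$, $T=T^0$ and $\beta>0$ is given: $t_n(h_l)=f(h_l)$ for all $l\ge n+\beta\sqrt n$.*

*[3.2] If $\gamma<1$ and $T=T^*$: $t_n(h_l)=f(h_l)$ for all $l\ge n$.*

*[3.3] If $\gamma=1$ and $T$ is either set: $t_n(h_l)=f(h_l)$ for all $l\ge n$.*

These languages are constructed with $d$ and $f$ in view. Taking $f=d$ or $f=-d$ in [3.1] shows that whenever $\liminf m_n/\sqrt n>0$, the long-run payoff over horizon $m_n$ can be brought arbitrarily close to $1-\varepsilon$ or to $\varepsilon$. The horizon in Corollary 1 is thus sharp.

In the other two cases the same is true at every horizon, including one period. A program that reads past outcomes can calculate $W_n$, and so can tell when its turn has come. A program with a perfect fit can do likewise, since its own predictions are the data. Part [3.3] is in the spirit of Hutter [5], and is included for contrast. The device of giving a chosen list priority over a universal one is also familiar (see Leike and Hutter [8]).

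## 5 Discussion

### 5.1 Ties

The proof of Proposition 1 applies simultaneously to all fitting theories whose length is within a fixed number of bits of the shortest. The result therefore survives if programs of equal length are deemed equally simple, however ties are broken.

### 5.2 The Next Period

In that stronger form, the lower limit $m_0$ cannot be removed. Requiring a specified prediction for period $n$ in Lemma 1 below merely multiplies the chance of success by $q$ or $1-q$. By Proposition 2, fits predicting either outcome then lie within a bounded number of bits of the shortest, outside an arbitrarily small frequency.

We have not determined whether the *strictly* simplest exogenous fit, selected afresh in every period, earns $\pi$ one period ahead in every universal language. A proof would have to distinguish between programs whose lengths differ by a constant.

## 6 Appendix: Proofs

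### 6.1 Preliminaries

We assume $\gamma<1$ until the proof of [3.3].

For a theory $t$, let $c_k=t(h_k)d(h_k)$. This is a function of $u_{<k}$, and is a fixed sequence $c$ if $t$ and $d$ are exogenous. The theory is correct in period $k$ when $z_k=c_ku_k$ equals 1. It fits at $n$ when

$$S_n=\#\{k<n:z_k=1\}-\gamma n\ \ge\ 0 .$$

We say that a sign sequence $c$ fits when this inequality holds.

The map $u_{<n}\mapsto z_{<n}$ is a bijection. Let $Q_c$ be the law of $u$ under which the $z_k$ are independent and equal 1 with probability $\gamma$. With $\lambda=\log\frac\gamma{1-\gamma}>0$, we have $Q_c(u_{<n})=e^{-n\operatorname{ent}(\gamma)+\lambda S_n}$, and hence

$$\mu(u_{<n})=e^{-J_n-\lambda S_n}\,Q_c(u_{<n}).\tag{1}$$

With $\sigma=\log\frac{1-\varepsilon}\varepsilon$, we also have

$$J_n=Rn-\frac\sigma2\sum_{k<n}(u_k-a).\tag{2}$$

Given $B>0$, let $G_n$ be the event that

$$|J_n-Rn|\le B\sqrt n\quad\text{and}\quad|J_n-J_{n-r}-Rr|\le Br^{2/3}\ \text{ for }1\le r\le n .$$

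Hoeffding's inequality and a union bound over $r$ show that $\sup_n\mu(G_n^c)\to0$ as $B\to\infty$.

Except in the proof of Corollary 1, $N$ is a power of two, $n\in[N,2N)$, and $M=\lfloor\sqrt N\rfloor$. Write

$$\langle E_n\rangle_N=\frac1N\sum_{n=N}^{2N-1}\mu(E_n),\qquad\text{so that}\qquad\operatorname{fr}(E_n)\le2\limsup_N\langle E_n\rangle_N .$$

The letters $C$ and $\zeta$ denote positive constants that depend only on $\varepsilon,\gamma,B$ and may change from line to line.

For fixed $A$ and large $N$, we have $AW_n\le e^{CN}$ on every path. Distinct theories have distinct indices, so

$$\sum_{t:\ \kappa_U(t)\le e^{CN}}\frac1{\kappa_U(t)}\le1+CN.\tag{3}$$

### 6.2 Proof of Proposition 1

The first lemma supplies simple fits. It uses random coding, made computable by exhaustive search as in [10].

**Lemma 1** *For every $\delta>0$ there are an integer $A$ and a uniformly computable list $v^1,v^2,\dots$ of sign sequences such that*

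$$\operatorname{fr}\big(\text{no } v^i \text{ with } i\le AW_n \text{ fits at } n\big)\le\delta .$$

**Proof.** Choose $B$ with $\sup_n\mu(G_n^c)\le\delta/6$. Draw $v$ from $\nu$ and then $u$ from $Q_v$. The $u_k$ are independent with mean $b(a/b)=a$, so $u$ has law $\mu$. Bayes' rule and (1) give

$$\nu(v_{<n})=e^{-J_n-\lambda S_n}\Pr(v_{<n}\mid u_{<n}).$$

Given $u_{<n}$, the $z_k$ are independent. They equal 1 with probability $(1-q)\gamma/(1-\varepsilon)$ if $u_k=1$, and with probability $q\gamma/\varepsilon$ otherwise. Both numbers lie in $(0,1)$.

On $G_n$, by (2), the number of successes is therefore a sum of two independent binomials, each with order $n$ trials, whose total mean is $\gamma n+O(\sqrt n)$. At least $\sqrt n$ pairs of values, each within $O(\sqrt n)$ of the two means, sum to $\lceil\gamma n\rceil$. By the local de Moivre–Laplace theorem, each pair has probability at least $\zeta/n$. For these pairs $0\le S_n<1$. Thus, for large $n$ and $u_{<n}\in G_n$,

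$$\nu(v\text{ fits at }n)\ge\zeta/W_n .$$

Choose an integer $A_0$ with $e^{-\zeta(A_0-1)}\le\delta/6$, and a rational $\rho\in(e^{2R},e^{4R})$. For each $N$, consider lists of $\lceil\rho^N\rceil$ words of length $2N$. Say that a list fails at $n$ if none of its words with index at most $A_0W_n$ fits. On $G_n$ and for large $N$, we have $1\le W_n$ and $A_0W_n\le\rho^N$. A list drawn independently from $\nu$ therefore has expected $\langle\text{failure}\rangle_N\le\delta/3$.

Let $\mathcal L_N$ be the lexicographically first list minimizing $\langle\text{failure}\rangle_N$. It is computable from $N$, because $\mu(u_{<n})$ and a fixed integer power of $W_n$ are rational. Extend its words by ones.

Concatenate the lists with $\log_2N$ even, separately concatenate those with $\log_2N$ odd, and interleave the two results. Within its own concatenation, $\mathcal L_N$ is preceded by at most $\lceil\rho^{N/4}\rceil\log_2N$ words. On $G_n$ this is less than $W_n$ for large $N$. Unless $G_n$ or $\mathcal L_N$ fails, some fit thus has index at most $2(A_0+1)W_n$. The exceptions have frequency at most $2(\delta/6+\delta/3)=\delta$. ■

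The programs $V_i(h_l)=d(h_l)v^i_l$ form a language, and all belong to $T$. By universality, for every $\delta>0$ there is an $A$ with

$$\operatorname{fr}\big(\kappa_U(t_n)>AW_n\big)\le\delta.\tag{4}$$

The next lemma says that a fixed sequence cannot concentrate its chance of being useful on a few dates. Partition $[N,2N)$ into consecutive intervals $I$ of length $M$, the last possibly shorter.

**Lemma 2** *Let $N$ be sufficiently large, given $B$. For every fixed sequence $c$ and every $w>0$ there are numbers $\phi_n\ge0$ with $\sum_I\max_{n\in I}\phi_n\le C$ such that*

$$\mu(S_n\ge0,\ W_n\ge w,\ G_n,\ E)\le\frac{C\phi_n}{wM}\,Q_c(E)$$

*for every $n\in[N,2N)$ and every event $E$ determined by $u_{n-M},\dots,u_{n-1}$.*

**Proof.** Let $\ell=\log(w/\sqrt{2N})$, let $\bar J_n$ be the mean of $J_n$ under $Q_c$, and put

$$\phi_n=\exp\left(-\frac{|\ell-\bar J_n|}{\sigma\sqrt N}\right).$$

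Each increment of $\bar J_n$ is the relative entropy of a coin with bias $\gamma$ from a coin with bias $1-\varepsilon$ or $\varepsilon$. Both are positive. Thus $\bar J_n$ rises by at least $\zeta M$ every $M$ periods, and $\sum_I\max_I\phi_n$ is bounded by two geometric series.

Suppose the probability to be bounded is positive. Then $c_{<n}$ differs in at most $(1-\gamma)n$ places from a string with $\varepsilon n+O(\sqrt n)$ minus signs. Since $1-\gamma<\varepsilon<1/2$, each sign occurs at least $\zeta N$ times in $c_{<n-M}$.

Let $X_\pm$ count the periods $k<n-M$ with $c_k=\pm1$ and $z_k=1$. Under $Q_c$ these are binomials, independent of each other and of the last $M$ periods. Each satisfies

$$Q_c(X_\pm=x)\le CN^{-1/2}e^{-|x-\mathbb EX_\pm|/\sqrt N}.\tag{5}$$

To see this, split the trials into two halves. One half must deviate from its mean by at least $|x-\mathbb EX_\pm|/2$, which Hoeffding's inequality controls. The other takes any given value with probability at most $CN^{-1/2}$.

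Condition on the last $M$ periods. Up to additive constants, $S_n$ is then $X_++X_-$, and by (2) $J_n$ is $\sigma(X_--X_+)$. For integers $s,j\ge0$, the event

$$\lfloor S_n\rfloor=s,\qquad\ell+j\le J_n<\ell+j+1\tag{6}$$

thus allows at most $C$ values of $(X_+,X_-)$. The last $M$ periods contribute at most $\sigma M$ to $|J_n-\bar J_n|$, so each such value satisfies

$$|X_+-\mathbb EX_+|+|X_--\mathbb EX_-|\ge\frac{|\ell-\bar J_n|-j-1}\sigma-M .$$

By (5), the conditional probability of (6) is at most $CN^{-1}\phi_ne^{j/2}$ for large $N$.

Since $W_n\ge w$ implies $J_n\ge\ell$, equation (1) bounds the probability in the lemma by

$$\sum_{s,j\ge0}e^{-\ell-j-\lambda s}\,\frac CN\,\phi_ne^{j/2}\,Q_c(E)\le\frac{C\phi_n}{wM}\,Q_c(E).\qquad■$$

We can now pass from the recent data to the forecast. Call an exogenous theory *qualified* at $n$ if it fits and has $\kappa_U\le AW_n$.

**Lemma 3** *Fix $A$ and $B$, and let $N$ be sufficiently large. Let $m\le M/2$ and $F\subset\{-1,1\}^m$. Let $g:\{-1,1\}^m\to\mathbb R$ satisfy*

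$$\mathbb E_{Q_c}\,g(u_{<m})\ge\mathbf 1_F(c_{<m})\quad\text{for every fixed sequence } c .$$

*Let $\bar g_n$ be the average of $g(u_k,\dots,u_{k+m-1})$ over $n-M\le k\le n-m$. Let $E_n$ be the event that some theory qualified at $n$ has $(c_n,\dots,c_{n+m-1})\in F$. Then for every $\theta>0$,*

$$\big\langle E_n,\ G_n,\ \bar g_n\le\theta\big\rangle_N\le CA\left(\theta+\frac mM\Big(1+\frac{\max|g|^2}{\theta^2}\Big)\right).$$

**Proof.** Fix an exogenous theory $t$ with sequence $c$. Apply Lemma 2 with $w=\kappa_U(t)/A$ and $E=\{\bar g_n\le\theta\}$. Call date $k$ *marked* if $(c_k,\dots,c_{k+m-1})\in F$. We must sum the bound of Lemma 2 over marked dates $n$. Let $\alpha_n$ be the fraction of dates in $[n-M,n-m]$ that are marked.

First consider dates with $\alpha_n>2\theta$. Under $Q_c$, the mean of $\bar g_n$ is at least $\alpha_n$. Disjoint blocks are independent, so its variance is at most $4m\max|g|^2/M$. Chebyshev's inequality gives

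$$Q_c(\bar g_n\le\theta)\le\frac{4m\max|g|^2}{\theta^2M}.$$

As $\sum_n\phi_n\le CM$, these dates contribute at most $Cm\max|g|^2/(w\theta^2M)$.

Next consider the marked dates with $\alpha_n\le2\theta$ in one interval $I$, and let $n'$ be the last of them. All are marked dates in $(n'-M,n']$. Because $\alpha_{n'}\le2\theta$, there are at most $2\theta M+m$ of them. Summing over $I$, these dates contribute at most $C(\theta+m/M)/w$.

Add the two contributions, sum over $t$ using (3), and divide by $N$. ■

Given $\delta>0$, use (4) to choose $A$ and $B$ so that, outside frequency $\delta$, the event $G_n$ holds and $t_n$ is qualified.

**Proof of Proposition 1.1.** We may take $F$ nonempty, so that $\nu(F)>0$. Let

$$g(u_0,\dots,u_{m-1})=\sum_{v\in F}\prod_{k<m}\frac{1+v_ku_k/b}2 .$$

Under $Q_c$ the $u_k$ are independent with means $bc_k$, so $g$ has mean $\mathbf 1_F(c_{<m})$. Under $\mu$ its mean is $\nu(F)$.

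Take $\theta=2\nu(F)$. Since $m$ and $g$ are fixed while $M\to\infty$, Chebyshev's inequality gives $\mu(\bar g_n>\theta)\to0$. Lemma 3 then bounds the frequency in question by $\delta+4CA\nu(F)$. ■

**Proof of Proposition 1.2.** Let $\beta\le1/4$. We apply Lemma 3 to strings of length $m_1=\lfloor\beta\sqrt{2N}\rfloor$, noting that $m_1\le2\beta M$ for large $N$.

Let $F$ contain the strings having a prefix of length at least $m_0$ whose average differs from $a/b$ by more than $\eta$. The event in [1.2] implies $(e_{n,0},\dots,e_{n,m_1-1})\in F$. Let $g$ equal 2 on strings having a prefix of length at least $m_0$ whose average differs from $a$ by more than $b\eta/2$, and 0 elsewhere. Put

$$\xi=4\sum_{m\ge m_0}e^{-mb^2\eta^2/8},$$

and take $m_0$ large enough that $\xi\le1$.

Suppose $c_{<m_1}\in F$, as witnessed by its prefix of length $m$. Under $Q_c$, the average of $u_{<m}$ has a mean more than $b\eta$ from $a$. By Hoeffding's inequality, it is within $b\eta/2$ of that mean with probability at least $1/2$. Hence $g$ satisfies the hypothesis of Lemma 3.

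Hoeffding's inequality also gives $\mathbb E_\mu g\le\xi$, so $\mu(\bar g_n>\theta)\le\xi/\theta$. The frequency in [1.2] is therefore at most

$$\delta+\frac\xi\theta+2CA\left(\theta+2\beta\Big(1+\frac4{\theta^2}\Big)\right).$$

Choosing $\delta$, then $\theta$, and then $m_0$ and $\beta$ makes this less than $\eta$. ■

**Proof of Corollary 1.** Part (i) is immediate from [1.2].

For (ii), the theory used in period $k$ was selected in period $k-j\ge1$ with probability $r(1-r)^j$. Up to an error of order $1/(rN)$, the payoff $P_N(r)$ thus equals

$$\frac1N\sum_{n<N}\sum_{j\ge0}r(1-r)^j\,\mathbb E\,\frac{1+ae_{n,j}}2=\sum_{m\ge1}mr^2(1-r)^{m-1}\left(\frac1N\sum_{n<N}\mathbb E\,p_{n,m}\right).$$

The weights on the right sum to one. For each fixed $m\ge m_0$, [1.2] puts every limit point of the term in parentheses within $2\eta$ of $\pi$. The total weight on $m<m_0$ vanishes as $r\to0$, and $\eta$ is arbitrary. ■

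### 6.3 Proof of Proposition 2

The upper bound is (4). For the lower bound we cannot use Lemma 2, since a theory that reads past outcomes can influence the path of $J_n$ under $Q_c$. We show that on $G_n$ this influence is too weak to help.

**Lemma 4** *For large $N$, every theory in $T^*$ and every $w>0$,*

$$\sum_{n=N}^{2N-1}\mu(S_n\ge0,\ W_n\ge w,\ G_n)\le C/w .$$

**Proof.** By (1) and a summation over the events (6), it suffices to prove that

$$\sum_{n=N}^{2N-1}Q_c\big(\lfloor S_n\rfloor=s,\ \ell\le J_n<\ell+1,\ G_n\big)\le C/\sqrt N\tag{7}$$

for every integer $s$ and real $\ell$. If two dates $r$ apart are both counted on the same path, then $Rr-Br^{2/3}\le1$. Each path is therefore counted at most $C$ times. It remains to bound the probability of the event $\mathcal H$ that some date is counted.

*Step 1: the date is announced in advance.* Define

$$\tau_j=\inf\{k\ge0:J_k\ge\ell-R2^j\},\qquad\omega_j=\left\lceil\frac{2B+1}R\,2^{2j/3}\right\rceil .$$

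Choose a constant $j_0$ such that $\omega_j\le2^{j-3}$ for $j\ge j_0$, and $Rr-Br^{2/3}$ is increasing for $r\ge2^{j_0}$. Let $j_1=\log_2N-1$.

Suppose $n$ is counted and $j_0\le j\le j_1$. By the definition of $G_n$, we have $J_{n-r}\ge\ell-R2^j$ for $r=2^j-\omega_j$, and $J_{n-r}<\ell-R2^j$ for $2^j+\omega_j<r\le n$. Hence $|n-\tau_j-2^j|\le\omega_j$.

Put $r_j=2^{j-1}-2\omega_j\ge2^{j-2}$. Let $\mathcal H_j$ be the event that $\tau_j<\infty$,

$$r_i\le\tau_{i-1}-\tau_i\le r_i+4\omega_i\ \text{ for } j_0<i\le j,\qquad\text{and}\qquad\big|\lfloor S_{\tau_{j_0}}\rfloor-s\big|\le2^{j_0+1}.$$

Since $\lfloor S_k\rfloor$ moves by at most one per period, we have shown that $\mathcal H\subset\mathcal H_{j_1}$.

*Step 2: backward induction.* Under $Q_c$, the process $S$ is a mean-zero random walk whose law does not depend on the theory, and the $\tau_j$ are stopping times for it. Let $Y_j$ and $Z_j$ be independent, distributed respectively as $\lfloor S_{r_j}\rfloor$ and $2+\lceil\max_{k\le4\omega_j}|S_k|\rceil$. Define functions on the integers by

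$$\psi_{j_0}(x)=\mathbf 1\{|x-s|\le2^{j_0+1}\},\qquad\psi_j(x)=\mathbb E\max_{|v|\le Z_j}\psi_{j-1}(x+Y_j+v).$$

On $\mathcal H_j$, the passage from $\tau_j$ to $\tau_{j-1}$ consists of $r_j$ steps followed by at most $4\omega_j$ more. The 2 in $Z_j$ covers rounding. The strong Markov property and induction therefore give

$$Q_c(\mathcal H_j\mid u_{<\tau_j})\le\psi_j(\lfloor S_{\tau_j}\rfloor)\quad\text{on }\{\tau_j<\infty\}.$$

*Step 3: the total mass stays bounded.* Write $\|\psi\|=\sum_x|\psi(x)|$ and $\nabla\psi(x)=\psi(x+1)-\psi(x)$. Since

$$\max_{|v|\le Z}\psi(x+v)\le\psi(x)+\sum_{y=x-Z}^{x+Z-1}|\nabla\psi(y)|,$$

we have

$$\|\psi_j\|\le\|\psi_{j-1}\|+2\,\mathbb E[Z_j]\,\|\nabla\psi_{j-1}\| .$$

Doob's inequality gives $\mathbb EZ_j\le C2^{j/3}$.

For $j>j_0$, the function $\psi_j$ is the convolution of a nonnegative function with the law of $-Y_j$. That law is unimodal, and its largest atom is at most $C2^{-j/2}$. Hence

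$$\max\psi_j\le C2^{-j/2}\|\psi_j\|,\qquad\|\nabla\psi_j\|\le C2^{-j/2}\|\psi_j\| .$$

It follows that $\|\psi_{j_0+1}\|\le C$, and that $\|\psi_j\|\le(1+C2^{-j/6})\|\psi_{j-1}\|$ for $j\ge j_0+2$. The product of these factors converges. Therefore $Q_c(\mathcal H)\le\max\psi_{j_1}\le C/\sqrt N$, which proves (7). ■

Apply Lemma 4 with $w=A\kappa_U(t)$, where $A\ge1$, and sum over theories using (3). This gives

$$\operatorname{fr}\big(\text{some fitting theory has }\kappa_U\le W_n/A\big)\le\sup_n\mu(G_n^c)+C/A.\tag{8}$$

Choosing $B$ and then $A$ large completes the proof. ■

### 6.4 Proof of Proposition 3

**Reduction.** It suffices to construct a language $V$, all of whose programs are in $T$, and a constant $A_1$ with the following feature. Outside frequency $\delta/2$, the first fitting program of $V$ has index at most $A_1W_n$ and has the desired property.

Indeed, take a universal language $U'$ and an integer $L\ge1$. Set $U_{2i-1}=V_i$ and $U_{2Li}=U'_i$, leaving the other programs undefined. Then $U$ is universal. By (8), we can choose $L$ so that, outside frequency $\delta/2$, every fitting theory has $\kappa_{U'}>A_1W_n/L$. Fitting theories in even positions then have indices above $2A_1W_n$, so $t_n$ is the first fitting program of $V$.

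**Switching programs.** Take the list and the constant $A$ of Lemma 1 for $\delta/4$. Choose $B$ with $\sup_n\mu(G_n^c)\le\delta/4$. We consider large dates $n$ at which $G_n$ holds and some $v^{i_0}$ with $i_0\le AW_n$ fits.

Repeat the list by setting $\tilde v^i=v^{i+1-2^{\lfloor\log_2i\rfloor}}$. If $AW_n\le2^j<2AW_n$, then $i_1=2^j+i_0-1$ satisfies

$$AW_n\le i_1\le4AW_n,\qquad\tilde v^{i_1}=v^{i_0}.$$

For a constant $K$, we shall specify switching dates $s(i,0)\le\dots\le s(i,K)$. Program $(i,k)$ predicts $d(h_l)\tilde v^i_l$ in periods $l<s(i,k)$, and $f(h_l)$ in all other periods. The language $V$ lists these programs lexicographically. We shall arrange that

$$s(i_1,K)\ge n,\qquad s(i,0)\le n\ \text{ for all } i\le4AW_n.\tag{9}$$

Program $(i_1,K)$ then fits. The first fitting program $(i,k)$ therefore has $i\le4AW_n$, and its index is at most $4A(K+1)W_n$. If $k=0$, it has switched by date $n$. If $k\ge1$, then $s(i,k-1)\le n-1$, for otherwise $(i,k-1)$ would have made the same predictions so far and would also fit. In that case

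$$s(i,k)\le n-1+\big[s(i,k)-s(i,k-1)\big].\tag{10}$$

**Proof of Proposition 3.1.** We may take $\beta$ rational. Let $n(i)$ be a computable nonnegative integer within 1 of $(\log i)/R$. Put $B_1=1+B/R$, choose an even $K\ge8B_1/\beta$, and set

$$\Delta(i)=\left\lfloor\tfrac\beta2\sqrt{n(i)}\right\rfloor,\qquad s(i,k)=n(i)+\left(k-\tfrac K2\right)\Delta(i).$$

These programs are exogenous.

At the dates under consideration, $n(i_1)\ge n-B_1\sqrt n$, and $n(i)\le n+B_1\sqrt n$ for all $i\le4AW_n$. Whenever $n(i)\ge n/2$, we have $\Delta(i)\ge\beta\sqrt n/4$, and so $\frac K2\Delta(i)\ge B_1\sqrt n$. Whenever $n(i)<n/2$, we have $s(i,0)\le n$ directly. This proves (9).

Finally, $\Delta(i)\le\beta\sqrt n$ for $i\le4AW_n$. By (10), the first fitting program switches by date $n+\beta\sqrt n$. ■

**Proof of Proposition 3.2.** Let

$$s(i,k)=k+\inf\{l\ge1:4AW_l\ge i\}.$$

A program can recover $u_{<l}$ from $h_l$ and $d$, so it can decide whether this date has arrived. The second condition in (9) is immediate.

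Choose $K$ so that $e^{-Rr+Br^{2/3}}<1/4$ for all $r\ge K$. On $G_n$ we then have $4AW_{n-r}<AW_n\le i_1$ for $K\le r\le n$, which gives the first condition. Successive switching dates differ by one, so by (10) the first fitting program has switched by date $n$. ■

**Proof of Proposition 3.3.** Let $\gamma=1$, and redefine $W_n=1/\mu(u_{<n})$. A given theory fits exactly one string $u_{<n}$ of each length. These strings are nested, and each has at most $1-\varepsilon$ times the probability of its predecessor. Hence

$$\sum_n\mu(\text{the theory fits at } n,\ W_n\ge w)\le\frac1{\varepsilon w}.$$

This replaces Lemma 4, so (8) and the reduction remain valid.

List all finite sign strings $v$ in order of nonincreasing $\mu(v)$, breaking ties computably. The corresponding program of $V$ predicts $d(h_l)v_l$ until $v$ is exhausted, and $f(h_l)$ afterwards.

The strings with $\mu(v)\ge x$ are the internal nodes of a finite binary tree whose leaves each have probability at least $\varepsilon x$. There are thus at most $1/(\varepsilon x)$ of them. The program for $v=u_{<n}$ fits, and its index is at most $W_n/\varepsilon$.

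The first fitting program has $\mu(v)\ge\mu(u_{<n})$. Its string cannot be longer than $n$, since it would then properly extend $u_{<n}$ and have smaller probability. It therefore follows $f$ from date $n$ on. ■
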